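# Realization of the projection method for consensus seeking with nonnegative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the dependency digraph have at least two final classes. We seek a linear time-invariant algorithm with nonnegative weights that preserves all trajectories leading to consensus and takes all other initial opinions to the quasi-consensus of the orthogonal projection method. Arbitrary new arcs are allowed, as are auxiliary agents started at convex combinations of the initial opinions. We prove that the least number of auxiliary agents is $\sum_k(r_k-1)$, where $r_k$ is the radius of the $k$th final class (taken to be 1 for a singleton). For $n$ agents, $O(n^{13})$ auxiliary agents suffice to retain the exponential convergence rate as well, whatever the weights.

## 1. INTRODUCTION

If the dependency digraph of a multi-agent system has no spanning in-tree, the algorithm $\dot x=-Lx$ produces consensus only on a proper subspace of initial opinions, its consensus domain. The orthogonal projection method of Agaev and Chebotarev [1, 2] first projects the initial vector onto this subspace. The common limiting opinion is then called the quasi-consensus.

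In [2], the initial jump was replaced by a continuous protocol $\dot x=-\tilde Lx$. It coincides with the original algorithm on the consensus domain and always converges to the quasi-consensus. However, as observed there, $\tilde L$ need not be a Laplacian matrix, so some agents may have to repel each other. The latent consensus models of [3] use only nonnegative weights, adding a hub or background links. In general, they alter the trajectories in the consensus domain and give a different consensus.

Is repulsion inherent in the projection method? We show that it can always be traded for auxiliary agents, and we find their least number exactly. This number is determined by distances in the digraph and does not depend on the weights (Section 3). We then estimate the number needed to attain a prescribed rate of projection. The bounds involve the weights only through the spectral gap of the final classes (Section 4).

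The problem is related to positive realization theory [4] and to counting the hidden states needed to implement a stochastic matrix [5]. There the entire response, or the terminal matrix, is prescribed; here the dynamics is prescribed on a subspace. Our constructions use the intertwining technique of Diaconis and Fill [6].

## 2. BASIC CONCEPTS AND PRELIMINARY RESULTS

### 2.1. The consensus algorithm and the projection method

A *Laplacian matrix* is a square matrix with zero row sums and nonpositive off-diagonal entries $-a_{ij}$. Its dependency digraph has an arc $(i,j)$ whenever $a_{ij}>0$. Consider the algorithm

$$\dot x(t)=-Lx(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$

with Laplacian matrix $L$. Let $K_1,\dots,K_d$ be the *final classes*, i.e., the vertex sets of the strong components with no outgoing arcs. Their members are the *basic* agents. **Throughout the paper, $d\ge2$.**

Let $L_k$ be the diagonal block of $L$ on $K_k$, and let $\mathbf 1_k$ be the indicator column of $K_k$. Denote by $\pi_k$ the stochastic row that is positive exactly on $K_k$ and satisfies $\pi_kL=0$. The $i$th unit row is $e_i$. Inequalities between matrices are entrywise.

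The rows $\pi_k$ form a basis of the left null space of $L$. The limit $\tilde J=\lim_{t\to\infty}e^{-Lt}$ exists, and its rows indexed by $K_k$ equal $\pi_k$. By [2], the consensus domain of (1) is

$$\mathcal T=\mathcal R(L)\oplus\operatorname{span}(\mathbf 1)=\{x:\ \pi_1x=\dots=\pi_dx\},$$

where $\mathcal R(L)$ is the range of $L$.

Let $S$ be the orthogonal projection onto $\mathcal T$. The *quasi-consensus* is $\tilde JSx(0)$, and (cf. [1])

$$\tilde JS=\mathbf 1\alpha,\qquad \alpha=\sum_k\beta_k\pi_k,\qquad \beta_k=\frac{\|\pi_k\|^{-2}}{\sum_l\|\pi_l\|^{-2}},\tag{2}$$

where the norm is Euclidean. Indeed, $\alpha^{\rm T}\in\mathcal T$ and $\alpha-\pi_k$ annihilates $\mathcal T$, so $\pi_kS=\alpha$. Since $1\le\|\pi_k\|^{-2}\le|K_k|$ and $d\ge2$,

$$1/n\le\beta_k\le1-1/n.\tag{3}$$

The continuous form of the method [2] has matrix $\tilde L=\tau^{-1}(I-S)+LS$, where $\tau>0$. It acts as $L$ on $\mathcal T$ and as $\tau^{-1}I$ on $\mathcal T^\perp$. Hence

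$$e^{-\tilde Lt}=e^{-Lt}S+e^{-t/\tau}(I-S).\tag{4}$$

### 2.2. Cooperative realizations

Add $h\ge0$ auxiliary agents, called *mediators*. From now on, "agent" means one of the original $n$. Consider the system

$$\dot{\hat x}(t)=-\hat L\hat x(t),\qquad \hat x(0)=Ex(0),\tag{5}$$

where $\hat L$ is a Laplacian matrix of order $n+h$ and $E$ is a row stochastic $(n+h)\times n$ matrix with upper block $I$. The first $n$ components of $\hat x(t)$ form the vector of opinions $x(t)=M(t)x(0)$. The matrix $M(t)$ is stochastic, so the opinions never leave the convex hull of their initial values.

**Definition 1.** System (5) is a *cooperative realization* of the projection method if

- **(R1)** $x(t)=e^{-Lt}x(0)$ for all $t\ge0$ whenever $x(0)\in\mathcal T$;
- **(R2)** $\lim_{t\to\infty}x(t)=\tilde JSx(0)$ for every $x(0)$.

By (4), the signed matrix $\tilde L$ has both properties with no mediators. Condition (R2) alone is met by the Laplacian matrix $I-\mathbf 1\alpha$. Condition (R1) expresses the characteristic feature of a projection: a group that would reach agreement anyway is left undisturbed. We place no restriction on the arcs of $\hat L$.

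## 3. THE LEAST NUMBER OF MEDIATORS

The *radius* $r_k$ of $K_k$ is the least positive integer $r$ such that, from some vertex of $K_k$, every vertex of $K_k$ is reachable by a directed path with at most $r$ arcs.

**Theorem 1.** *The least number of mediators in a cooperative realization is*

$$\sum_{k=1}^d(r_k-1).$$

*It is attained by a realization whose digraph has a spanning in-tree and in which only one agent in each final class changes its equation.*

All theorems and Proposition 1 are proved in the Appendix.

**Corollary 1.** *A Laplacian matrix of order $n$ with properties* (R1) *and* (R2) *exists if and only if every final class contains an agent that depends directly on all other members of that class.*

**Example 1.** The seven-agent system considered in [2] has the nonzero weights

$$a_{13}=a_{45}=a_{63}=a_{67}=3,\quad a_{21}=a_{62}=1,\quad a_{31}=4,\quad a_{32}=a_{54}=a_{74}=a_{76}=2.$$

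Its final classes are $\{1,2,3\}$ and $\{4,5\}$, and

$$\pi_1=\tfrac15(2,2,1,0,0,0,0),\quad \pi_2=\tfrac15(0,0,0,2,3,0,0),\quad \alpha=\tfrac1{110}(26,26,13,18,27,0,0).$$

The entry $\tilde L_{12}=(4/\tau-6)/22$ is positive throughout the range $\tau\le1/7$ used in [2]. Nevertheless, both radii equal 1, so no mediators are needed. Add $3.6(\pi_1-\pi_2)$ to row 3 of $L$ and $2.6(\pi_2-\pi_1)$ to row 4. These rows become

$$(-2.56,\,-0.56,\,6.72,\,-1.44,\,-2.16,\,0,\,0),\qquad(-1.04,\,-1.04,\,-0.52,\,4.04,\,-1.44,\,0,\,0).$$

The resulting Laplacian matrix agrees with $L$ on $\mathcal T$, and $\alpha$ spans its left null space. If the arc $(3,1)$ is deleted from the original digraph, the first class becomes a directed cycle, and one mediator is necessary.

**Remark 1.** If (R2) is weakened to convergence to *some* consensus, the minimum drops by exactly $\max_k(r_k-1)$. Indeed, the lower bound in the proof of Theorem 1 applies to every class that does not receive all the limiting weight. Conversely, one can leave a class $K_l$ of largest radius unchanged and use the construction for the other classes with $\pi_l$ in place of $\alpha$.

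**Remark 2.** The initial averaging in (5) can be avoided by using $n$ times as many mediators. Replace each mediator $z$ by copies $z^1,\dots,z^n$ with the same outgoing weights and with $z^j(0)=x_j(0)$. Split every arc of weight $b$ entering $z$ into arcs of weights $bE_{zj}$. Then $\sum_jE_{zj}z^j$ satisfies the equation and initial condition of $z$.

Now consider DeGroot's process $x(t)=P^tx(0)$, $t=0,1,\dots$, where $P$ is stochastic and *proper*, i.e., its powers converge. Put $L=I-P$. Define cooperative realizations as above, replacing $e^{-Lt}$ by $P^t$ and $e^{-\hat Lt}$ by the powers of a stochastic matrix $\hat P$. The block $P_k$ of $P$ on $K_k$ is primitive. Let $\bar r_k$ be the least $s\ge1$ for which $P_k^s$ has a positive row.

**Theorem 2.** *For DeGroot's process with a proper matrix, the least number of mediators is $\sum_k(\bar r_k-1)$.*

If $P$ has a positive diagonal, then $\bar r_k=r_k$. In general, the largest value of $\bar r_k$ for a class of size $m\ge2$ is $m^2-3m+3$ [7]. Such a class can therefore require $(m-1)(m-2)$ mediators in discrete time, against at most $m-2$ in continuous time.

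## 4. THE RATE OF PROJECTION

The smallest realizations can be arbitrarily slow.

**Example 2.** Take two disjoint undirected 4-cycles with unit weights, and add their diagonals with weight $\varepsilon>0$. Both radii equal 1, and all nonzero eigenvalues of $L$ are at least 2. In a realization without mediators, row $i\in K_k$ of $\hat L-L$ is $c_i(\pi_k-\pi_{3-k})$ by (R1). The Laplacian sign pattern forces $0\le c_i\le4\varepsilon$. Thus the eigenvalue of $\hat L$ on $\mathbb R^8/\mathcal T$ is $\operatorname{trace}(\hat L-L)\le8\varepsilon$.

A different restriction holds for any number of mediators. For $|K_k|\ge2$, let $\gamma_k$ be the smallest real part of a nonzero eigenvalue of $L_k$.

**Proposition 1.** *In every cooperative realization and for every final class with $|K_k|\ge2$,*

$$\pi_kM(t)\mathbf 1_k\ge e^{-\gamma_kt},\qquad t\ge0.$$

Thus a class cannot give up the weight of its own initial opinions faster than it reaches internal agreement.

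**Definition 2.** A cooperative realization has *projection rate* $\omega>0$ if for every $x(0)$ there is $y\in\mathcal T$ such that

$$x(t)-e^{-Lt}y=O(e^{-\omega t})\quad\text{as }t\to\infty.$$

Let $h(\omega)$ be the least number of mediators in such a realization.

By (4), the signed protocol has this property with $\omega=1/\tau$ and $y=Sx(0)$. Definition 2 allows any $y\in\mathcal T$. The following theorem shows what the parameter $1/\tau$ costs when the weights must be nonnegative.

**Theorem 3.** *Suppose that some final class has at least two agents, and let $\gamma=\min\{\gamma_k:|K_k|\ge2\}$. Then for every $\omega>0$,*

$$\frac{\omega}{12n\gamma}-n\ \le\ h(\omega)\ \le\ Cn^{13}\Bigl(1+\frac\omega\gamma\Bigr),$$

*where $C$ is an absolute constant.*

**Corollary 2.** *There is a cooperative realization with $O(n^{13})$ mediators in which $x(t)-\tilde JSx(0)=O(e^{-\gamma't})$ for every $\gamma'$ below the real parts of all nonzero eigenvalues of $L\ne0$.*

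To obtain the corollary, take $\omega=\gamma$. If all final classes are singletons, it suffices instead to put $\dot x_i=\omega(\alpha x-x_i)$ for the basic agents, with $\omega$ large.

Theorem 3 assumes no symmetry and no bound on the ratios of the weights. This is the main difficulty in its proof. The mediators in Theorem 1 represent rows of the powers of a stochastic matrix $I-\tau L$. The number of powers needed for these rows to approach $\pi_k$ is not bounded in terms of $n$. We overcome this by using the matrices of in-forests, which cross an arbitrary range of time scales in fewer than $n$ steps.

## 5. CONCLUSION

The repulsion in the continuous form of the projection method can be removed by adding mediators. Their least number is given by the radii of the final classes (Theorem 1) and, in discrete time, by their smallest row exponents (Theorem 2). For a fixed system with a nontrivial final class, the number needed for projection rate $\omega$ grows linearly as $\omega\to\infty$ (Theorem 3). Polynomially many mediators retain the original convergence rate (Corollary 2).

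We have not tried to optimize the exponent 13. The construction for Theorem 3, unlike that for Theorem 1, changes the equations of all basic agents, and its mediators need not reach consensus themselves.

## APPENDIX

For $i\in K_k$, put $\varphi_i(t)=\sum_{j\notin K_k}M_{ij}(t)$.

**Lemma A.1.** *If* (R1) *holds, then for all $i,j\in K_k$,*

$$0\le M_{ij}(t)=(e^{-Lt})_{ij}-\varphi_i(t)\pi_{kj}.\tag{A.1}$$

**Proof of Lemma A.1.** Row $i$ of $M(t)-e^{-Lt}$ annihilates $\mathcal R(L)$, so it is a linear combination of $\pi_1,\dots,\pi_d$. Its restriction to $K_k$ is therefore $c\pi_k$ for some $c$. Summing over $K_k$ gives $c=-\varphi_i(t)$. ∎

All our constructions use the following object. A *ladder* from a vertex $o\in K_k$ is a sequence of stochastic rows $\mu_0=e_o,\mu_1,\dots,\mu_N=\pi_k$ supported in $K_k$, together with numbers $\tau_s>0$ and $\theta_s\in(0,1]$ such that

$$\rho_s:=\mu_s(I-\tau_sL)-\theta_s\mu_{s+1}\ge0,\qquad s=0,\dots,N-1.\tag{A.2}$$

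With a ladder we associate the equations

$$\dot z_s=\tau_s^{-1}(\theta_sz_{s+1}+\rho_sx-z_s),\qquad z_s(0)=\mu_sx(0),\qquad s=0,\dots,N-1.\tag{A.3}$$

Here $z_0=x_o$, and its equation replaces that of agent $o$. The variables $z_1,\dots,z_{N-1}$ are mediators; $z_N$ will be specified in each application. Since $\theta_s+\rho_s\mathbf 1=1$, these equations have Laplacian form. If $z_s=\mu_sx$ for $s=0,\dots,N$, then the $s$th right-hand side equals $-\mu_sLx$.

**Proof of Theorem 1.** *Lower bound.* Fix a class with $r_k\ge2$. Call a vertex $g$ of the extended digraph *$k$-pure* if row $g$ of $E$ is supported in $K_k$. An agent is $k$-pure exactly when it belongs to $K_k$.

By (R2), $\varphi_i(t)\to1-\beta_k>0$ for $i\in K_k$. Hence some vertex that is not $k$-pure is reachable from $K_k$. Take a shortest path from $K_k$ to the set of such vertices. Suppose it starts at $i$, ends at $g$, and has $s$ arcs. By minimality, its $s-1$ interior vertices are $k$-pure mediators.

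For small $t>0$, this path gives

$$\varphi_i(t)\ge(e^{-\hat Lt})_{ig}\sum_{j\notin K_k}E_{gj}\ge ct^s,\qquad c>0.$$

On the other hand, some $j\in K_k$ is at distance at least $r_k$ from $i$ in the original digraph. Then $(e^{-Lt})_{ij}=O(t^{r_k})$ as $t\to0$, and (A.1) gives $\varphi_i(t)=O(t^{r_k})$. Thus $s\ge r_k$. No mediator is pure for two different classes, so $h\ge\sum_k(r_k-1)$.

*Upper bound.* Choose $\tau>0$ so that $P=I-\tau L$ has a positive diagonal. In each class $K_k$, take a vertex $o$ realizing the radius. The row $e_oP^{r_k}$ is positive on $K_k$. We obtain a ladder with $N=r_k$ by putting

$$\mu_s=e_oP^s,\quad\tau_s=\tau\quad(s<N),\qquad\theta_s=1\quad(s<N-1),\qquad\theta_{N-1}=\min_{j\in K_k}(P^N)_{oj}.$$

Introduce (A.3) in every class, substituting

$$z_N=\bigl((1-\varepsilon_k)\pi_k+\varepsilon_k\alpha\bigr)x,\qquad0\le\varepsilon_k\le1.$$

All other agents keep their equations. This defines a system (5) with $\sum_k(r_k-1)$ mediators. For $x\in\mathcal T$ we have $\alpha x=\pi_kx$, and hence $\hat LEx=ELx$. Since $\mathcal T$ is $L$-invariant, (R1) follows.

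It remains to choose the $\varepsilon_k$. Let $\hat L_0$ be the matrix obtained when they all vanish; then $\hat L_0E=EL$. Denote by $g_k$ the vertex $z_{N-1}$ of the $k$th ladder. The set $K_k$ together with its mediators is a final class of $\hat L_0$. Indeed, no arc leaves it, every agent in it reaches $o$, the ladder leads from $o$ to $g_k$, and $g_k$ depends on all of $K_k$.

Let $w_k$ be the stationary stochastic row of this class. The row $w_kE$ is stochastic, is supported in $K_k$, and satisfies $w_kEL=0$. Thus $w_kE=\pi_k$.

Put $\Phi_k=w_k(g_k)\theta_{N-1}/\tau_{N-1}>0$, using the parameters of the $k$th ladder. Let $\Phi=\min_k\Phi_k$ and $\varepsilon_k=\Phi/\Phi_k$. The matrices $\hat L$ and $\hat L_0$ differ only in the rows $g_k$. For $w=\sum_k\beta_kw_k$, we obtain

$$w\hat L=\Bigl(\Phi\sum_k\beta_k(\pi_k-\alpha),\ 0\Bigr)=0.$$

Every vertex reaches some $g_k$, and $g_k$ now depends on every basic agent. Therefore the digraph has a spanning in-tree, and $e^{-\hat Lt}E\to\mathbf 1wE=\mathbf 1\alpha$. This proves (R2). ∎

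**Proof of Theorem 2.** Lemma A.1 holds with $P^t$ in place of $e^{-Lt}$. For the shortest path chosen above, $\varphi_i(s)>0$. Hence row $i$ of $P_k^s$ is positive, so $s\ge\bar r_k$. Counting pure mediators gives the lower bound.

For the upper bound, use the same construction with $\tau=1$ and $N=\bar r_k$, where $o$ indexes a positive row of $P_k^N$. The matrix $\hat P=I-\hat L$ is stochastic and has a single final class. It only remains to check that this class is aperiodic.

The ladder followed by the transition $g_k\to o$ is a closed walk of length $N$. If $K_k=\{o\}$, then $N=1$. Otherwise choose $j\in K_k\setminus\{o\}$ with $P_{jo}>0$. Returning through $g_k\to j\to o$ gives a closed walk of length $N+1$. ∎

**Proof of Proposition 1.** Restrict all vectors to $K_k$. By (A.1), the block of $M(t)$ on $K_k$ is the nonnegative matrix $B=e^{-L_kt}-\varphi(t)\pi_k$. It has the positive left eigenvector $\pi_k$. Its spectral radius is therefore the corresponding eigenvalue,

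$$1-\pi_k\varphi(t)=\pi_kM(t)\mathbf 1_k.$$

If $L_kv=\lambda v$ with $\lambda\ne0$, then $\pi_kv=0$, and so $Bv=e^{-\lambda t}v$. Take $\operatorname{Re}\lambda=\gamma_k$. ∎

**Proof of Theorem 3.** *Lower bound.* We use an estimate of the kind familiar from Turán's power sum method. Consider a realization with projection rate $\omega$ and order $\ell=n+h$. Choose $k$ with $\gamma_k=\gamma$ and put

$$f(t)=\pi_kM(t)\mathbf 1_k-\beta_k=(\pi_k,0)\,e^{-\hat Lt}(E\mathbf 1_k-\beta_k\mathbf 1).$$

Clearly $|f|\le1$. Since $\pi_ke^{-Lt}y$ is constant, Definition 2 and (R2) give $f(t)=O(e^{-\omega t})$. Proposition 1 and (3) give

$$f(t)\ge1/n-\gamma t.\tag{A.4}$$

The function

$$F(z)=\sum_{j\ge0}f(3j/\omega)z^j=(\pi_k,0)\bigl(I-ze^{-3\hat L/\omega}\bigr)^{-1}(E\mathbf 1_k-\beta_k\mathbf 1)$$

is rational of degree at most $\ell$, vanishes at infinity, and has no poles in $|z|<e^3$. In lowest terms, $F=U/V$, where $\deg U<\ell$ and $V$ is a product of at most $\ell$ factors $1-cz$ with $|c|<1/20$.

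The coefficients of $U=VF$ have modulus at most $1.05^\ell$. On the circle $|z|=4$, we thus have $|U|\le4.2^\ell/3$ and $|V|\ge0.8^\ell$. Cauchy's inequality for the coefficient of $z^{2\ell}$ yields

$$|f(6\ell/\omega)|\le\frac13\Bigl(\frac{4.2}{0.8\cdot16}\Bigr)^{\ell}<3^{-\ell-1}<\frac1{2n}.$$

Comparison with (A.4) gives $\ell>\omega/(12n\gamma)$.

*Upper bound.* We first prove two lemmas about a single final class $K$ of size $m\ge2$. Until the end of the proof of Lemma A.3, $L$ and $\pi$ denote its block and its stationary row. Fix $o\in K$ with $\pi_o\ge1/m$, and put $J(t)=(I+tL)^{-1}$. Two known results are needed.

**(a) The matrix-forest theorem** [8, Theorem 3′, Propositions 1, 4, 6 and 12]. Let $\sigma_j$ be the total weight of the spanning in-forests with $j$ arcs. Let $(Q_j)_{uv}$ be the weight of those in which $u$ belongs to the tree rooted at $v$. Then $Q_j/\sigma_j$ is stochastic and is a polynomial in $L$ for $0\le j\le m-1$. Moreover,

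$$Q_0=I,\qquad Q_{j+1}=\sigma_{j+1}I-Q_jL,\qquad Q_{m-1}=\sigma_{m-1}\mathbf 1\pi,$$

$$\det(I+tL)=\sum_{j=0}^{m-1}\sigma_jt^j,\qquad J(t)=\frac{\sum_{j=0}^{m-1}Q_jt^j}{\det(I+tL)}.$$

We draw two consequences. The forest interpretation gives $(Q_j)_{uo}\le(Q_j)_{oo}$ for all $u$. Since $\pi Q_j=\sigma_j\pi$, it follows that

$$e_oQ_j\ge\frac{\sigma_j}{m}e_o,\qquad e_oJ(t)\ge\frac1me_o.\tag{A.5}$$

Keeping only the last term in the numerator of $J(t)$ gives $J(t)\ge\mathbf 1\pi/\prod_\lambda(1+(t\lambda)^{-1})$. Here $\lambda$ runs over the $m-1$ nonzero eigenvalues of $L$. As $|\lambda|\ge\gamma$,

$$J(m/\gamma)\ge e^{-1}\mathbf 1\pi.\tag{A.6}$$

**(b) The steepest increase theorem**, conjectured by O'Cinneide and proved by Yao [9] (see also [10]). If $g$ is the density of the absorption time of a continuous-time Markov chain with $m$ transient states, then $g(t)/t^{m-1}$ is nonincreasing for $t>0$.

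Apply this to the chain with generator $-L$, started at $i$ and additionally absorbed from $j$ at rate $\varepsilon$. Dividing the density by $\varepsilon$ and letting $\varepsilon\to0$ shows that

$$t^{1-m}e^{-Lt}\ \text{ is entrywise nonincreasing for }t>0.\tag{A.7}$$

**Lemma A.2.** *There is a ladder from $o$ with $N\le m^8+m$ and*

$$W:=\sum_{s=0}^{N-1}\frac{\tau_s}{\theta_s\theta_{s+1}\cdots\theta_{N-1}}\le\frac{e^9m^2}{\gamma}.$$

**Proof of Lemma A.2.** Put $p(t)=e_oe^{-Lt}$, $T=m^2/\gamma$, and $\varepsilon=m^{-6}$. Define

$$t_j=T(1+\varepsilon)^{j-m^8},\qquad j=0,\dots,m^8.$$

Then $t_0\le2^{-m^2}T\le m^{-m}T$.

1. *From $e_o$ to $p(t_0)$.* For $0\le s\le m-1$, define

$$Z_s=\sum_{j\le s}\sigma_jt_0^j,\qquad\nu_s=Z_s^{-1}\sum_{j\le s}t_0^je_oQ_j.$$

The rows $\nu_s$ are stochastic, with $\nu_0=e_o$ and $\nu_{m-1}=e_oJ(t_0)$. By (A.5), $\nu_s\ge e_o/m$. For $s\le m-2$, the recurrence in (a) gives

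$$-t_0Z_s\nu_sL=Z_{s+1}(\nu_{s+1}-e_o).$$

With $\tau_s=t_0Z_s/(mZ_{s+1})\le t_0/m$, we therefore have

$$\nu_s(I-\tau_sL)=\nu_s+\frac{\nu_{s+1}-e_o}{m}\ge\frac{\nu_{s+1}}m.\tag{A.8}$$

Moreover, by (A.7),

$$\nu_{m-1}=\int_0^\infty e^{-u}p(ut_0)\,du\ge e^{-1}p(t_0)\int_0^1u^{m-1}du=\frac{p(t_0)}{em}.\tag{A.9}$$

2. *An estimate of $p''$.* By (A.7), $t^{-m}e^{-Lt}$ is also nonincreasing. Differentiating it shows that

$$X(t):=\bigl(I+\tfrac tmL\bigr)e^{-Lt}\ge0.$$

Fix $t>0$ and write $a=t/(2m)$, $J=J(a)$, and $X=X(t/2)^2$. Then $e^{-Lt}=J^2X$ and $aLJ=I-J$. By (A.5), $e_o\le me_oJ$, and hence $e_oJ\le me_oJ^2$. Consequently,

$$e_o(I-J)^2\le(m-2)e_oJ+e_oJ^2\le(m-1)^2e_oJ^2.$$

Multiplying by $X/a^2\ge0$, we obtain

$$p''(t)=p(t)L^2\le4m^4t^{-2}p(t).\tag{A.10}$$

3. *From $p(t_0)$ to $\pi$.* For $0\le u\le\varepsilon t$, (A.7) gives $p(t+u)\le(1+\varepsilon)^mp(t)\le3p(t)$. Taylor's formula and (A.10) now yield

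$$p(t+\varepsilon t)\le p(t)(I-\varepsilon tL)+\delta p(t),\qquad\delta=6m^4\varepsilon^2=6m^{-8}.$$

Equivalently,

$$p(t_j)\Bigl(I-\frac{\varepsilon t_j}{1+\delta}L\Bigr)\ge\frac{p(t_{j+1})}{1+\delta}.\tag{A.11}$$

Finally, (A.6) and $\pi X(T)=\pi$ give

$$p(T)=e_oJ(m/\gamma)X(T)\ge\pi/e.\tag{A.12}$$

By (A.8), (A.9), (A.11) and (A.12), the sequence

$$\nu_0,\dots,\nu_{m-2},\ p(t_0),\dots,p(t_{m^8-1}),\ \pi$$

is a ladder. Over its last $m^8$ steps, the $\tau_s$ sum to at most $T$, and the product of the $\theta_s$ is $e^{-1}(1+\delta)^{-m^8}\ge e^{-7}$. Over its first $m-1$ steps, the $\tau_s$ sum to at most $t_0$, and the product of the $\theta_s$ is $(em^m)^{-1}$. Thus

$$W\le e^7T+e^8m^mt_0\le e^9T.\qquad∎$$

Take the equations (A.3) of this ladder, the unchanged equations of the other agents of $K$, and $\dot z_N=0$. Let $\Lambda$ be the Laplacian matrix of this system. Let $Y_t$ be the Markov chain with generator $-\Lambda$, started at $i\in K$.

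Give each state $j\in K$ the *label* $e_j$ and each state $z_s$ the label $\mu_s$. The matrix $D$ whose rows are these labels satisfies $\Lambda D=DL$. Hence the expected label of $Y_t$ is $e_ie^{-Lt}$. The absorbing state $z_N$, labeled $\pi$, is reachable from every state; let $\zeta$ be its hitting time. In the terminology of [6], $Y$ is a strong stationary dual.

**Lemma A.3.** *For every initial state $i\in K$, $\ \mathsf E\zeta\le e^{11}m^3/\gamma$.*

**Proof of Lemma A.3.** Let $w$ be the row of expected times spent in the states before absorption. Write $w_s$ for its entry at $z_s$. The state $z_{s+1}$ can be entered only from $z_s$, and $z_N$ is entered exactly once. Counting expected entries and exits gives

$$\frac{w_s\theta_s}{\tau_s}=\frac{w_{s+1}}{\tau_{s+1}}\quad(0\le s\le N-2),\qquad\frac{w_{N-1}\theta_{N-1}}{\tau_{N-1}}=1.$$

Thus $\sum_{s<N}w_s=W$. The row $v=wD\ge0$ therefore satisfies $v\mathbf 1=\mathsf E\zeta$ and $v_o\le W$.

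Integrating the forward equation shows that $w\Lambda$ is the initial distribution of $Y$ minus its limiting distribution. Multiplication by $D$ gives $vL=e_i-\pi$. With $a=m/\gamma$, this can be rewritten as

$$v=vJ(a)+a\bigl(e_iJ(a)-\pi\bigr).$$

Taking entry $o$ and using (A.6), we find $W\ge\pi_o(e^{-1}\mathsf E\zeta-a)$. Hence

$$\mathsf E\zeta\le e(mW+a)\le e^{11}m^3/\gamma.\qquad∎$$

We return to the whole system. For a singleton class, use the ladder with $N=1$, $\theta_0=1$, and $\tau_0=1/\gamma$. The bound of Lemma A.3 then holds as well.

For every basic agent $i\in K_k$, take a separate copy of the chain $Y$ started at $i$. Supply it with a finite clock, a device also used for lifted Markov chains [11]. Namely, put

$$q=\lceil2e^{11}n^4\omega/\gamma\rceil,$$

and let $c_t$ count the points of an independent Poisson process of rate $2\omega$. The count stops on reaching $q$ or at time $\zeta$, whichever comes first. The pair $(Y_t,c_t)$ is a finite homogeneous Markov chain. By Markov's inequality and (3),

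$$\eta_i:=\mathsf P(c_\zeta<q)\ge1-\frac{2\omega\,\mathsf E\zeta}{q}\ge1-\frac1n\ge1-\beta_k.$$

Give each state $(g,c)$ the label of $g$, extended by zeros outside $K_k$, with one exception. The absorbing states $(z_N,c)$ with $c<q$ receive the label

$$\pi_k+\eta_i^{-1}(\alpha-\pi_k).$$

This row is stochastic because $\eta_i\ge1-\beta_k$.

Now form the system (5). Identify the state $(i,0)$ of the $i$th chain with agent $i$, and make all other states mediators. The transition rates are the arc weights, and the labels are the rows of $E$. Nonbasic agents keep their equations. The number of mediators is at most

$$n(n^8+2n)(q+1)\le Cn^{13}(1+\omega/\gamma).$$

Row $i$ of $M(t)$ is the expected label of the $i$th chain at time $t$. Therefore, for $i\in K_k$,

$$x_i(t)=e_ie^{-Lt}x(0)+G_i(t)(\alpha-\pi_k)x(0),\qquad G_i(t)=\frac{\mathsf P(\zeta\le t,\ c_\zeta<q)}{\eta_i}.\tag{A.13}$$

If $x(0)\in\mathcal T$, the second term vanishes. The basic agents, and hence also the nonbasic ones, then follow (1). This proves (R1).

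The event $\{\zeta>t,\ c_\zeta<q\}$ implies that the Poisson process has fewer than $q$ points in $[0,t]$. Thus $1-G_i(t)=O(t^qe^{-2\omega t})$. Put

$$y'=(I-\tilde J+\mathbf 1\alpha)x(0)\in\mathcal T,\qquad u(t)=x(t)-e^{-Lt}y'.$$

By (A.13), the basic components of $u$ are exponential polynomials that are $O(t^qe^{-2\omega t})$. The nonbasic components satisfy a linear system with constant coefficients, driven by the basic ones. This system has a particular solution with the same exponents as its input, and that solution is $O(e^{-\omega t})$.

The remaining homogeneous solution has the form $e^{-Lt}y''$, where $y''$ vanishes on the basic agents. In particular, $y''\in\mathcal T$ and $\tilde Jy''=0$. Consequently,

$$x(t)-e^{-Lt}(y'+y'')=O(e^{-\omega t}),\qquad\lim_{t\to\infty}x(t)=\tilde Jy'=\mathbf 1\alpha x(0).$$

So (R2) holds, and the realization has projection rate $\omega$. ∎
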